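# The Price of Consistency in Repeated Posted-Price Auctions with a Less Patient Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much expected revenue a seller loses by using a *consistent* pricing algorithm, one that never exceeds a rejected price and never undercuts an accepted one. The seller commits to a deterministic algorithm for an infinite sequence of posted-price auctions with one strategic buyer, whose fixed valuation has a known continuous distribution with finite mean. The buyer's discount rate is $\beta\in[1/2,1)$ and the seller's is $\beta^\kappa$, where $\kappa\in(0,1)$. Vanunts and Drutsa observed numerically that the optimal algorithm of a more patient seller may be non-consistent. We show that the worst-case ratio of the optimal revenue to the best consistent revenue is
$$\Theta\big(T^{1-\kappa^2}(\ln T)^{1-\kappa}\big),\qquad T=1/(1-\beta),$$
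with constants depending only on $\kappa$. The lower bound holds for a truncated equal-revenue distribution, on which no consistent algorithm beats the constant Myerson price by more than a factor depending on $\kappa$. In contrast, promising only never to undercut an accepted price costs at most a factor of 32.

## 1 Introduction

An ad exchange often sells a stream of similar impressions to a single advertiser, and its reserve price then acts as a posted price [1, 9]. The advertiser knows that his answers affect future prices and responds strategically. A natural rule for the seller is *consistency*: after a rejection she never asks for more, and after an acceptance she never asks for less. Constant pricing, binary search and the search algorithm of Kleinberg and Leighton [7] all obey this rule.

Vanunts and Drutsa [13, 14] studied the algorithms that maximize expected discounted revenue in this scenario. With equal discounts, constantly offering the Myerson price is optimal, so consistency is free. With a more patient seller, they found numerically that an optimal algorithm may be non-consistent. This leaves open whether their optimal algorithms can always be replaced by consistent ones at a modest loss.

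We show that they cannot, and we find the order of the worst-case loss. We consider deterministic algorithms in the infinite game, with discount rates $\beta\ge1/2$ for the buyer and $\beta^\kappa$, $0<\kappa<1$, for the seller. Let $T=1/(1-\beta)$ be the buyer's effective horizon.

First, we estimate the unrestricted optimum within an absolute constant (Proposition 1). Second, we show that a best response to a consistent algorithm is, up to boundary cases, a greedy expansion in base $1/\beta$. This is a severe restriction. On an equal-revenue distribution spanning $N\le T^{1+\kappa}\ln T$ binary orders of magnitude, consistent algorithms gain only a $\kappa$-dependent factor over constant pricing, while unrestricted ones gain a factor of order $N^{1-\kappa}$ (Theorem 1). Third, for every continuous distribution with finite mean we construct a consistent algorithm whose loss is of no larger order than in this example (Theorem 2).

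Together, these results show that the worst-case loss for valuations in $[1,2^N]$ is
$$\Theta\big(\min\{N,\;T^{1+\kappa}\ln T\}^{1-\kappa}\big),$$
with constants depending on $\kappa$ (Theorem 3). Thus, for each pair of rates that we consider, the loss is bounded uniformly over distributions. For each fixed $\kappa$, however, it grows without bound as $\beta\to1$.

## 2 Preliminaries, problem statement and related work

### 2.1 Setup of repeated posted-price auctions

We use the model of [13], with rounds numbered $t=0,1,\dots$. A *node* is a finite binary string $n$ of length $|n|$. It records the buyer's past decisions, with 1 standing for acceptance. An *algorithm* $\mathcal A$ assigns a price $\mathcal A(n)\ge0$ to each node. A *strategy* is an infinite binary string $a$. At round $t$ it is at the node $a_{<t}$ and faces the price $p_t=\mathcal A(a_{<t})$.

The buyer knows $\mathcal A$ and his valuation $v$, and maximizes $\sum_t\beta^ta_t(v-p_t)$. A maximizer exists [13, App. A.1]. Our results hold for every measurable rule of breaking ties. The seller receives $R(v)=\sum_t\delta^ta_tp_t$. The valuation $V\sim D$ is non-negative, has no atoms and has finite mean.

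Throughout,
$$\tfrac12\le\beta<1,\quad \delta=\beta^\kappa,\quad 0<\kappa<1,\quad \varepsilon=1-\beta,\quad T=\frac1\varepsilon,\quad \Gamma=\frac1{1-\delta}.$$
We often use $1-z^\lambda\ge\lambda(1-z)$ for $z,\lambda\in(0,1)$. In particular, $T\le\Gamma\le T/\kappa$. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $\kappa$.

### 2.2 Notation and auxiliary definitions

**Definition 1** ([9, 4]). An algorithm is *right-consistent* if $\mathcal A(n')\ge\mathcal A(n)$ whenever $n1$ is a prefix of $n'$. It is *consistent* if, in addition, $\mathcal A(n')\le\mathcal A(n)$ whenever $n0$ is a prefix of $n'$.

These conditions apply at all nodes, including those that no best response visits.

The *quantity* of a strategy is $\sum_t\beta^ta_t$, and its *deficit* is $T$ minus its quantity. Let $Q(v)$ and $S(v)$ be the quantity and the surplus of the buyer with valuation $v$. The function $S$ is a maximum of linear functions, and $Q(v)$ is its subgradient at $v$. Hence $Q$ is non-decreasing and $S(v)-S(w)=\int_w^vQ$.

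The proofs of the next three lemmas are in Appendix A. The first converts between the two discounts. Put $\omega_0=1$ and $\omega_t=(\delta/\beta)^t-(\delta/\beta)^{t-1}>0$ for $t\ge1$.

**Lemma 1.** *For all $\xi_t\ge0$, $A\ge0$ and $B>0$,*
$$\sum_t\delta^t\xi_t=\sum_t\omega_t\sum_{u\ge t}\beta^u\xi_u,\qquad \sum_t\omega_t\min\{A,B\beta^t\}\le\frac\Gamma TA^\kappa B^{1-\kappa}.$$

The second is Myerson's bound [10] in the form we need. Let $M(D)=\sup_z z\,\mathbb P[V\ge z]$, so that the best constant price earns $\Gamma M(D)$.

**Lemma 2.** *Let $f\ge0$ and let $W\subset(f,\infty)$ be measurable. Suppose that each $v\in W$ is assigned $\alpha(v)\in[0,y]$ and $X(v)\ge0$ such that, for all $v,v'\in W$,*
$$(v-f)\alpha(v)-X(v)\ge\max\{0,\ (v-f)\alpha(v')-X(v')\}.$$
*Then $\mathbb E[X(V);V\in W]\le yM(D)$.*

**Definition 2.** For a node $n$, let $x(n)=\sum_{t<|n|}\beta^t(1-n_t)$. Let $r=T$ at the root, and put
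$$r(n0)=r(n),\qquad r(n1)=m(n):=\min\{r(n),\,x(n)+\beta^{|n|}\}.$$
We call $[x(n),r(n))$ the *cell* of $n$, $m(n)$ its *split point*, and $y(n)=r(n)-x(n)$ its *width*. The cell is empty if $y(n)\le0$. A node is *wide* if $y(n)>\beta^{|n|}$. A *miss* is a rejection that comes after some acceptance.

The cell of $n$ consists of the deficits whose greedy expansion begins with $n$, where a rejection at round $t$ contributes $\beta^t$. Widths do not increase along a path, since
$$y(n0)=y(n)-\beta^{|n|},\qquad y(n1)=\min\{y(n),\beta^{|n|}\}.\tag{1}$$

**Lemma 3.**

1. *The cells of any given depth partition $[0,T)$.*
2. *If $n$ contains an acceptance, then $y(n)\le\beta^{|n|-1}$. If $n$ has a miss at round $s$, then $y(n)\le\varepsilon\beta^{s-1}\le\varepsilon$. If $n$ has at least two misses, then $y(n)\le2\varepsilon^2$.*
3. *The number $B_s$ of wide nodes of depth $s$ is at most $T\beta^{-s}$. For $z>0$, at most $T^2/z$ wide nodes satisfy $\beta^{|n|}>z$.*

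### 2.3 Problem statement

Let $\mathrm{OPT}(D)$ be the supremum of $\mathbb E[R(V)]$ over all algorithms, and $\mathrm{CON}(D)$ its supremum over consistent ones. We seek the *price of consistency*
$$\mathrm{PoC}_N=\sup_D\frac{\mathrm{OPT}(D)}{\mathrm{CON}(D)}.$$
For a positive integer $N$, the supremum is over distributions on $[1,2^N]$. For $N=\infty$, it is over all distributions allowed in Section 2.1.

### 2.4 Related work

The closest work is [13, 14]. For a more patient seller, it reduces the finite game to a multivariate optimization problem over "completely active" algorithms, and it approximates the infinite game by truncation. The non-consistency found in [13] is a numerical observation, and its cost is not estimated there. The convex tariff in our Section 3 is modeled on completely active algorithms.

Consistency has otherwise been studied through worst-case regret, in the model of Amin et al. [1]. Mohri and Muñoz Medina [9] introduced the notion. Drutsa [4, 5] gave linear regret lower bounds for horizon-independent consistent algorithms, and obtained optimal regret under weaker forms of consistency. We borrow from these works the basic deviation, in which the buyer rejects a price in order to cap later ones. Their lower bounds exhibit an unfavorable valuation for each algorithm. They do not give a growing gap in expected revenue under a known prior, nor an approximation guarantee.

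The gain from a seller's greater patience in a single sale is studied in [8, 3]. Zuo [15] studies menus in repeated sales and uses the deferral of payments for a buyer who may quit at any time, which also underlies our Proposition 1.

Greedy expansions and their cylinders go back to Rényi [12] and Parry [11], and Lemma 3(3) is a version of Rényi's counting bound. Our wide nodes are close relatives of the full cylinders studied in [2]. Equal-revenue distributions are standard hard instances in auction theory, and the shifting device in Section 5 is standard in approximation algorithms [6].

## 3 Unrestricted pricing algorithms

For $j\in\mathbb Z$, let $h_j=2^j\,\mathbb P[2^j\le V<2^{j+1}]$, and put
$$\|h\|=\Big(\sum_jh_j^{1/(1-\kappa)}\Big)^{1-\kappa}\le\mathbb E[V].$$
For any non-zero finite vector $H\ge0$, the weights $g_j=(H_j/\|H\|)^{1/(1-\kappa)}$ satisfy
$$\sum_jg_j=1,\qquad\sum_jH_jg_j^\kappa=\|H\|.\tag{2}$$

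**Proposition 1.** *We have $\Gamma\|h\|/8\le\mathrm{OPT}(D)\le4\Gamma\|h\|$. The lower bound also holds for the supremum over right-consistent algorithms.*

*Proof. Upper bound.* Fix $v$ and $t$, and let $P_t=\sum_{u\ge t}\beta^ua_up_u$ for the strategy $a$ of $v$. A buyer with valuation $w\le v$ may follow $a$ before round $t$ and reject afterwards. Therefore
$$S(w)\ge w\big(Q(v)-T\beta^t\big)-\big(vQ(v)-S(v)-P_t\big),$$
that is, $P_t\le wT\beta^t+\int_w^v(Q(v)-Q(z))\,dz$. Take $w=\sup\{z\in[0,v]:Q(v)-Q(z)\ge T\beta^t\}$, or $w=0$ if this set is empty. Then
$$P_t\le\int_0^v\min\{Q(v)-Q(z),\,T\beta^t\}\,dz.$$
With $q=Q/T$, Lemma 1 gives $R(v)\le\Gamma\int_0^v(q(v)-q(z))^\kappa dz$. Splitting both variables dyadically and applying Hölder's inequality, we get
$$\frac{\mathbb E[R(V)]}\Gamma\le\sum_{k\ge0}2^{-k}\sum_jh_j\big(q(2^{j+1})-q(2^{j-k})\big)^\kappa\le\sum_{k\ge0}2^{-k}(k+1)^\kappa\|h\|\le4\|h\|.$$

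*Lower bound.* Let $H$ consist of finitely many positive coordinates of $h$, with weights $g_j$ as in (2). Divide $[0,T]$ into consecutive segments $K_j$ of lengths $Tg_j$, in increasing order of $j$.

Write $q_n=\sum_{t<|n|}\beta^tn_t$. Since $\beta\ge1/2$, the quantities of the strategies through $n$ fill the interval $[q_n,q_n+T\beta^{|n|}]$. Let $t_j$ be the least integer with $\beta^{t_j}\le g_j/2$, so that $\beta^{t_j}\ge g_j/4$. Choose a node $n_j$ of depth $t_j$ whose interval contains the midpoint of $K_j$. This interval lies in $K_j$.

Fix $L$ with $\delta^L\le1/2$. Choose a strategy $a^j$ through $n_j1^L$ whose quantity $Q_j$ is interior to $K_j$ and is not a finite sum of powers of $\beta$. This excludes only countably many points of a non-degenerate interval.

Let $C$ be the convex piecewise linear function with $C(0)=0$ and breakpoints $Q_j$, whose slope is $2^j$ on the piece ending at $Q_j$ and doubles at the last breakpoint. At a node $n$, offer the price
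$$\beta^{-|n|}\big(C(q_n+\beta^{|n|})-C(q_n)\big),$$
plus a surcharge of 1 if $n1$ is not a prefix of any $a^j$. This algorithm is right-consistent, because $C$ is convex and all prices after an accepted surcharge are surcharged.

A strategy of quantity $Q$ yields the surplus $vQ-C(Q)$, less the discounted surcharges. So for $2^j<v<2^{j+1}$ every best response has quantity $Q_j$ and pays no surcharge. By the choice of $Q_j$ it accepts infinitely often. It is therefore one of the finitely many chosen strategies, namely $a^j$.

In the $L$ rounds starting at $n_j$ this buyer pays $2^j$ per round. Hence $R(v)\ge2^j\delta^{t_j}\Gamma/2\ge2^jg_j^\kappa\Gamma/8$. By (2), the expected revenue is at least $\Gamma\|H\|/8$. Finally, let $\|H\|\to\|h\|$. ∎

In particular, right-consistency alone costs at most a factor of 32.

## 4 Lower bound on the price of consistency

### 4.1 Best responses to a consistent algorithm

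Fix a consistent algorithm and a strategy $a$. The *floor* $f_t$ is the last price accepted before round $t$, or 0 if there is none. All prices from round $t$ on are at least $f_t$. Put
$$d_t=f_{t+1}-f_t,\qquad X_t=\sum_{u\ge t}\beta^ua_u(p_u-f_t),\qquad\Delta_t=\sum_{u\ge t}\beta^u(1-a_u).$$
These numbers are non-negative. Exchanging the order of summation gives
$$X_t\le\sum_{u\ge t}\beta^u(f_{u+1}-f_t)=T\sum_{u\ge t}\beta^ud_u.\tag{3}$$

**Lemma 4.** *Let $v>0$ differ from all prices of a consistent algorithm, and let $a$ be a best response of $v$. Then, for every $t$, we have $f_t<v$ and*
$$X_t+(v-f_t)\Delta_t\le(v-f_t)\,y(a_{<t}).\tag{4}$$

*Proof.* After accepting a price above $v$, the buyer would see only prices above $v$, so rejecting forever would be strictly better. Hence $f_t<v$.

Write $U_t=\sum_{u\ge t}\beta^ua_u(v-p_u)$ and $y_t=y(a_{<t})$. Then (4) is equivalent to
$$U_t\ge(v-f_t)(T\beta^t-y_t).$$
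Here $T\beta^t-y_t\ge0$. Indeed, equality holds at the node $0^t$, and elsewhere $y_t\le\beta^{t-1}\le T\beta^t$.

We use induction on $t$. For $t=0$ the claim is $U_0\ge0$. A rejection changes neither side. Suppose that the buyer accepts $p_t=f_{t+1}\ge f_t$, so that $U_{t+1}=U_t-\beta^t(v-p_t)$. The induction hypothesis gives
$$U_{t+1}\ge(v-p_t)(T\beta^{t+1}-y_t).$$
The buyer could instead reject $p_t$ and then buy forever at prices at most $p_t$. Hence $U_t\ge(v-p_t)T\beta^{t+1}$, which gives
$$U_{t+1}\ge(v-p_t)(T\beta^{t+1}-\beta^t).$$
By (1), these two bounds complete the induction. ∎

The valuations excluded in Lemma 4 form a countable set, and we disregard them in the rest of this section.

**Corollary 1.** *Let $W$ be the set of valuations whose best response passes through a node $n$ of depth $t$, and suppose that $W$ is non-empty. Every $v\in W$ has its deficit in $[x(n),r(n)]$ and satisfies $X_t(v)\le v\,y(n)$. Moreover,*
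$$\mathbb E[X_t(V);V\in W]\le y(n)M(D).$$

*Proof.* By (4), $0\le\Delta_t\le y(n)$ and $X_t\le v\,y(n)$. The deficit equals $x(n)+\Delta_t$.

For the last claim, put $\alpha=y(n)-\Delta_t$. The floor $f_t$ is determined by $n$. The continuation surplus equals $(v-f_t)\alpha-X_t$ plus a term that does not depend on the continuation chosen. Thus optimality and (4) give the hypothesis of Lemma 2. ∎

### 4.2 The hard distribution

Let $D_N$ have density $cv^{-2}$ on $[1,2^N]$, where $c=(1-2^{-N})^{-1}$. Direct integration gives $M(D_N)=1$, $\mathbb E[V]\le2N$, and $h_j\ge1/2$ for $0\le j<N$. The best constant price thus earns $\Gamma$.

**Theorem 1.** *For $\beta\ge2/3$ and every integer $N\ge1$,*
$$\mathrm{OPT}(D_N)\ge\frac{\Gamma N^{1-\kappa}}{16},\qquad \mathrm{CON}(D_N)=\Gamma\cdot O\Big(1+\frac N{T^{1+\kappa}\ln T}\Big).$$

*Proof.* The first bound follows from Proposition 1. For the second, fix a consistent algorithm.

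**Step 1: reduction to the quantities $X_t$.** A best response has no two consecutive misses. Misses at rounds $s$ and $s+1$ would lead to a node of width at most $\varepsilon\beta^{s-1}-\beta^{s+1}<0$, contrary to Corollary 1.

Consequently, in the middle sum of (3), each non-zero term with $a_u=0$ directly follows a term with $a_{u-1}=1$ that is at least as large. That sum is therefore at most $2X_t$. By Lemma 1,
$$R(v)\le\sum_t\delta^tf_{t+1}=\Gamma\sum_t\delta^td_t\le\Gamma\cdot2\varepsilon\sum_t\omega_tX_t(v).\tag{5}$$

**Step 2: groups of valuations.** Let $L=\lceil T^{1-\kappa}\rceil\le2T^{1-\kappa}$. Consider a valuation $v$ whose strategy has a miss. Let $k$ be the round of its first acceptance and $s$ the round of its first miss. Assign $v$ to the *group* $(k,i,j)$, where the integers $i,j\ge0$ are determined by
$$k+iL<s\le k+(i+1)L,\qquad T^{j\kappa/2}\le v<T^{(j+1)\kappa/2}.$$
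Call $v$ *late* if its $s$ is the largest in its group, and *early* otherwise. Let $E$ be the set of pairs $(k,s)$ of late valuations. We claim that
$$\sum_{(k,s)\in E}\delta^s\le\frac{4T^{1+\kappa}}{\kappa^2}+\frac{4N}{\kappa\ln T}.\tag{6}$$

The cell of $0^k1^{s-k}0$ is $x(0^k)+[\beta^s,\beta^{s-1})$. By Corollary 1, a valuation with indices $(k,i)$ has its deficit in
$$K_{k,i}=x(0^k)+[\beta^{k+(i+1)L},\beta^{k+iL}].$$
Since $x(0^{k+1})=x(0^k)+\beta^k$, these segments have disjoint interiors, and each point lies in at most two of them.

The deficit is monotone in $v$. Hence the valuations in $[1,2^N]$ with deficit in $K_{k,i}$ form an interval. Its length $\lambda_{k,i}$ on the scale $\ln v$ satisfies $\sum_{k,i}\lambda_{k,i}\le2N$. At most $2+2\lambda_{k,i}/(\kappa\ln T)$ groups $(k,i,\cdot)$ are non-empty, and each supplies one pair to $E$. So
$$\sum_{(k,s)\in E}\delta^s\le2\sum_{k,i}\delta^{k+iL}+\frac{4N}{\kappa\ln T}=\frac{2\Gamma}{1-\delta^L}+\frac{4N}{\kappa\ln T}.$$
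As $1-\delta^L\ge\kappa(1-e^{-\varepsilon L})\ge\kappa T^{-\kappa}/2$, this proves (6).

**Step 3: early valuations face almost constant prices.** Let $v$ be early, let $n=0^k1^{s-k}$, and let $f$ be the floor at $n$. Some $v'\le T^{\kappa/2}v$ in the same group accepts at $n$ and has its first miss at a round $s'$ with $s<s'\le s+L-1$.

Apply (4) to $v'$ at $n$. Since $y(n)\le\beta^{s-1}$, we get $\beta^{s'}\le\Delta_s(v')\le\beta^{s-1}$ and
$$X_s(v')\le v'(\beta^{s-1}-\beta^{s'})\le v'\beta^{s-1}\varepsilon L.$$
On the other hand, every purchase of $v'$ from round $s$ on costs at least $\mathcal A(n)$. As $T\ge3$,
$$X_s(v')\ge(\mathcal A(n)-f)(T\beta^s-\beta^{s-1})\ge(\mathcal A(n)-f)\beta^{s-1}T/3.$$
Thus $\mathcal A(n)-f\le3\varepsilon^2Lv'\le6\varepsilon^{1+\kappa/2}v$.

The buyer $v$ rejects at $n$, so all his later prices lie in $[f,\mathcal A(n)]$. Together with Corollary 1 and Lemma 3(2), this gives
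$$X_t(v)\le v\min\{\varepsilon,\ 6\varepsilon^{\kappa/2}\beta^t\}\qquad\text{for }t>s.\tag{7}$$

**Step 4: summation.** We split $2\varepsilon\sum_t\omega_t\mathbb E[X_t(V)]$ according to the node that $V$ occupies at round $t$. Each part is bounded using Corollary 1 and Lemmas 1 and 3.

* *The node $0^t$.* Its width is $T\beta^t$. The contribution is at most $2\varepsilon\Gamma=O(1)$.

* *The nodes $0^k1^{t-k}$ with $k<t$.* Their total width is at most $t\beta^{t-1}$. Since $\omega_t\le\varepsilon(\delta/\beta)^t$ for $t\ge1$, the contribution is at most $2\varepsilon^2\beta^{-1}\sum_tt\delta^t=O(1)$.

* *Nodes with at least two misses.* Here $X_t(v)\le2v\min\{\varepsilon^2,\beta^t\}$. The contribution is $O(N\varepsilon^{1+2\kappa})$.

* *Nodes with one miss, early valuations.* By (7), the contribution is $O(N\varepsilon^{1+\kappa+\kappa(1-\kappa)/2})$.

* *Nodes with one miss, late valuations.* For each $(k,s)\in E$ and $t>s$ there is one such node, and its width is at most $2\min\{\varepsilon\beta^s,\beta^t\}$. The contribution is $O\big(\varepsilon^{1+\kappa}\sum_E\delta^s\big)$. By (6), this is $O(1+N\varepsilon^{1+\kappa}/\ln T)$.

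Both $\varepsilon^\kappa$ and $\varepsilon^{\kappa(1-\kappa)/2}$ are $O(1/\ln T)$. Adding the five parts and using (5) completes the proof. ∎

## 5 Matching upper bound

The cells that restrict a consistent algorithm also provide a way to build one. We assign a wide node to a range of valuations and start charging that range once it has passed the node. There are two difficulties. Wide nodes of the desired depth may be scarce. Also, prices meant for lower ranges become floors for higher ones, which may tempt the higher ones to deviate.

### 5.1 Monotone price functions and the supply of wide nodes

**Lemma 5.** *Let $\psi:[0,T]\to[0,\infty)$ be non-increasing, with $\psi(T)=0$. Then $\mathcal A(n)=\psi(m(n))$ is a consistent algorithm, and its floor at $n$ is $\psi(r(n))$.*

*Proof.* If $n1$ is a prefix of $n'$, then $m(n')\le r(n')\le r(n1)=m(n)$. If $n0$ is a prefix of $n'$, then $m(n')$ is the minimum of $r(n)$ and of some numbers exceeding $x(n0)=x(n)+\beta^{|n|}$. Hence $m(n')\ge m(n)$. Finally, $r(n)$ is the split point at the last acceptance, or $T$ if there is none. ∎

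Put $b_s=B_s\beta^s/T$, which is at most 1 by Lemma 3. Also put $\theta=\kappa(1-\kappa)/8$ and $C_0=\theta^{-1/(1-\kappa)}$.

**Lemma 6.** *For every $0<G\le T^{1-\kappa}/16$ there is a depth $s$ such that $y=\beta^s$ satisfies*
$$b_s\,y^\kappa\min\{1,G/y\}\ge\theta\,G^\kappa T^{-\kappa(1-\kappa)},\tag{8}$$
*as well as $G/T\le y\le C_0TG$ and $b_s\ge1/(C_0T)$.*

*Proof.* Put $Y=GT^\kappa$, and let $t$ be the least integer with $z:=\beta^t\le Y/T$. Then $z\le1/16$ and $t\le T\ln(1/z)$. The nodes of depth $t$ without a miss have total width at most
$$T\beta^t+t\beta^{t-1}\le Tz\big(1+2\ln(1/z)\big)\le T/2.$$

Every other node of depth $t$ with a non-empty cell has the form $n01^{t-s-1}$, where $s$ is the round of its last miss and $n$ is a wide node of depth $s$. By Lemma 3(2), its width is at most $2\varepsilon\beta^s\min\{1,Y/\beta^s\}$. These cells have total length at least $T/2$, so
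$$\sum_{s<t}b_s\min\{1,Y/\beta^s\}\ge T/4.$$

Let $P$ be the maximum of the left side of (8) over $s<t$. Then $T/4\le P\sum_{s<t}F(\beta^s)$, where
$$F(y)=y^{-\kappa}\max\{1,y/G\}\min\{1,Y/y\}.$$
We have $\beta^s>Y/T$ for $s<t$. With $K=G^{-\kappa}T^{\kappa(1-\kappa)}$,
$$\frac{F(y)}K=\begin{cases}(Y/(Ty))^\kappa,& Y/T<y\le G,\\ (y/Y)^{1-\kappa},& G<y\le Y,\\ (Y/y)^\kappa,& y>Y.\end{cases}$$
Summing three geometric series gives
$$\sum_{s<t}F(\beta^s)\le KT\Big(\frac2\kappa+\frac1{1-\kappa}\Big)\le\frac{2KT}{\kappa(1-\kappa)}.$$
Hence $P\ge\theta/K$, which is (8).

For the maximizing $s$ we have $y>Y/T\ge G/T$. Since $y^\kappa\min\{1,G/y\}\le G^\kappa$, inequality (8) gives $b_s\ge\theta/T\ge1/(C_0T)$. If $y>G$, then (8) and $b_s\le1$ give $y\le C_0T^\kappa G$. ∎

### 5.2 A consistent algorithm for an arbitrary distribution

**Theorem 2.** *For $\beta\ge1/2$ and every continuous $D$ with finite mean,*
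$$\mathrm{CON}(D)=\Omega\Big(\frac{\Gamma\|h\|}{(T^{1+\kappa}\ln T)^{1-\kappa}}\Big).$$

*Proof.* **Step 1: well-separated classes.** Let $\Lambda=2^\ell$ be the least power of two that is at least $2^{12}C_0^2T^5$. Then $\ell=O(\ln T)$. The restriction of $h$ to some residue class modulo $\ell$ has norm at least $\ell^{\kappa-1}\|h\|$.

So there are finitely many numbers $v_i=v_1\Lambda^{i-1}$ for which the vector $H_i=v_i\,\mathbb P[v_i\le V<2v_i]$ satisfies $\|H\|\ge\ell^{\kappa-1}\|h\|/2$. We call $[v_i,2v_i)$ *class $i$*. It suffices to earn $\Omega(\Gamma T^{\kappa^2-1}\|H\|)$.

Take the weights $g_i$ from (2). If some $g_i\ge T^{-\kappa}$, the constant price $v_i$ already earns at least
$$\Gamma H_i=\Gamma g_i^{1-\kappa}\|H\|\ge\Gamma T^{\kappa^2-1}\|H\|.$$
Otherwise put $G_i=\frac T{16}\max_kg_k2^{-|i-k|}$. Then $0<G_i\le T^{1-\kappa}/16$ and
$$\sum_iG_i\le\frac{3T}{16},\qquad G_k\le2^{|i-k|}G_i,\qquad\sum_iH_iG_i^\kappa\ge\frac{T^\kappa}{16}\|H\|.\tag{9}$$
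Let $s_i$ and $y_i=\beta^{s_i}$ be given by Lemma 6 for $G_i$.

**Step 2: a random layout.** Select each class independently with probability $\pi_i=\min\{1,G_i/y_i\}$. Independently, draw $\sigma$ uniformly from $[-2T,T]$. Put
$$\alpha_i=\sigma+o_i,\qquad o_i=\sum_{k>i,\ k\text{ selected}}2y_k.$$
The intervals $[\alpha_i,\alpha_i+2y_i)$ of the selected classes are consecutive, with higher classes on the left.

A selected class $i$ is *placed* if some wide node $n_i$ of depth $s_i$ has $x_i:=x(n_i)\in[\alpha_i,\alpha_i+y_i)$. The points $x(n)$ of wide nodes of this depth are more than $y_i$ apart. So the favorable values of $\alpha_i$ form a subset of $[-T,T]$ of measure $Tb_{s_i}$.

The offset $o_i$ is independent of the selection of $i$. By (9), $\mathbb E[o_i]\le3T/8$, so $o_i\le T$ with probability at least $1/2$. In that case $\alpha_i$ is uniform on an interval of length $3T$ that contains $[-T,T]$. Hence a selected class is placed with probability at least $b_{s_i}/6$.

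For $1\le k<i$, let $L_k=2(y_i+\dots+y_{i-k})$. By Lemma 6 and (9), $L_k\le4C_0T^22^ky_i$. Call class $i$ *safe* if, for all such $k$, every wide node $n$ with $m(n)\in[\alpha_i,\alpha_i+L_k]$ satisfies
$$\beta^{|n|}\le\varepsilon y_i(\Lambda/2)^k/16.\tag{10}$$
By Lemma 3(3), at most $16T^3(2/\Lambda)^k/y_i$ wide nodes violate (10). Given the selection, a fixed point falls in $[\alpha_i,\alpha_i+L_k]$ with probability at most $L_k/(3T)$. So class $i$ is unsafe with probability at most
$$\frac{64}3C_0T^4\sum_{k\ge1}(4/\Lambda)^k\le\frac{512\,C_0T^4}{3\Lambda}\le\frac1{24C_0T}\le\frac{b_{s_i}}{24}.$$
Therefore
$$\mathbb P[\text{class }i\text{ is placed and safe}]\ge\pi_ib_{s_i}/8.\tag{11}$$

**Step 3: the algorithm.** For each placed class define
$$\psi_i(z)=\begin{cases}2v_i,&z\le x_i,\\ \varepsilon v_i/4,&x_i<z<x_i+y_i,\\0,&z\ge x_i+y_i,\end{cases}$$
and let $\psi$ be the sum of these functions. Since $n_i$ is wide, $x_i+y_i<T$. By Lemma 5, $\mathcal A(n)=\psi(m(n))$ is consistent.

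**Step 4: incentives.** Let $i$ be placed and safe, and let $v\in[v_i,2v_i)$. We show that $a=n_i1^\infty$ is the unique best response of $v$. Its deficit is $x_i$.

For an acceptance round $t$ of $a$, put $\rho_t=m(a_{<t})-x_i$. These numbers do not increase with $t$. Since $n_i$ is wide, $\rho_t\ge y_i$ for $t\le s_i$ and $\rho_t=\beta^t$ for $t\ge s_i$. The functions $\psi_k$ with $k>i$ vanish to the right of $x_i$. So every price accepted by $a$ is at most $\varepsilon v_i/4+2v_i/(\Lambda-1)\le v_i/2$.

Suppose that a strategy first departs from $a$ by accepting at a node $n$. There $m(n)\le x(n0)\le x_i$, so this price and all later ones are at least $2v_i>v$. The continuation surplus is negative, while that of $a$ is non-negative.

Now suppose that a strategy first departs from $a$ by rejecting at round $t$. Its continuation surplus is at most $(v-f_t)T\beta^{t+1}$. The remaining quantity of $a$ is
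$$T\beta^t-\big(x_i-x(a_{<t})\big)\ge T\beta^{t+1}+\rho_t.$$
So the advantage of $a$ is at least $(v-f_t)\rho_t-X_t\ge v_i\rho_t/2-X_t$. By (3), it is enough to prove
$$T\sum_{u\ge t}\beta^ud_u\le\tfrac38v_i\rho_t.\tag{12}$$

At a rejection round, $d_u=0$. At an acceptance round with node $n=a_{<u}$, we have $d_u=\psi(m(n))-\psi(r(n))$, which is zero unless $n$ is wide. We treat the summands of $\psi$ separately.

* The functions $\psi_k$ with $k>i$ contribute nothing.

* The function $\psi_i$ rises once, by $\varepsilon v_i/4$, at round $u=s_i+1$. If $u\ge t$, then $\beta^u=\rho_u\le\rho_t$. Its contribution to (12) is at most $v_i\rho_t/4$.

* A function $\psi_{i-k}$ with $k\ge1$ rises by at most $2v_i\Lambda^{-k}$ in total. Since $x_i+y_i\le x_{i-k}$, it reaches its maximum by round $s_i$. So it contributes only if $t\le s_i$, and then $y_i\le\rho_t$. Each rise occurs at a wide node whose split point lies in $(x_i,x_{i-k}+y_{i-k})\subset[\alpha_i,\alpha_i+L_k]$. By (10), the contribution is at most $2^{-k}v_iy_i/8\le2^{-k}v_i\rho_t/8$.

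Adding these bounds gives (12).

**Step 5: revenue.** A buyer of a placed and safe class pays at least $\varepsilon v_i/4$ in every round after $s_i$. As $\delta\ge1/2$, he yields at least $\Gamma\varepsilon v_iy_i^\kappa/8$. By (11), (8) and (9), the expected revenue averaged over layouts is at least
$$\frac{\Gamma\varepsilon}{64}\sum_iH_i\pi_ib_{s_i}y_i^\kappa\ \ge\ \frac{\Gamma\varepsilon\theta}{64}\,T^{-\kappa(1-\kappa)}\sum_iH_iG_i^\kappa\ \ge\ \frac\theta{1024}\,\Gamma T^{\kappa^2-1}\|H\|.$$
Some layout does at least as well as the average. It defines a deterministic consistent algorithm with the required revenue. ∎

### 5.3 The price of consistency

**Theorem 3.** *For every $\kappa\in(0,1)$ there are $c_\kappa,C_\kappa>0$ with the following property. In the infinite game with buyer's rate $\beta\in[1/2,1)$ and seller's rate $\beta^\kappa$, for every $N\in\{1,2,\dots,\infty\}$,*
$$c_\kappa\min\{N,T^{1+\kappa}\ln T\}^{1-\kappa}\le\mathrm{PoC}_N\le C_\kappa\min\{N,T^{1+\kappa}\ln T\}^{1-\kappa}.$$

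*Proof.* Proposition 1 and Theorem 2 give $\mathrm{PoC}_N=O\big((T^{1+\kappa}\ln T)^{1-\kappa}\big)$. If $D$ is supported on $[1,2^N]$, then $\|h\|\le N^{1-\kappa}M(D)$. Constant pricing is consistent, so $\mathrm{PoC}_N\le4N^{1-\kappa}$ as well.

For the lower bound with $\beta\ge2/3$, apply Theorem 1 to $D_{N'}$, where $N'=\min\{N,\lceil T^{1+\kappa}\ln T\rceil\}$. For $\beta<2/3$ we have $T<3$, and the bound $\mathrm{PoC}_N\ge1$ suffices. ∎

## 6 Conclusions

We determined the order of the price of consistency for deterministic pricing in the infinite game with rates $\beta\ge1/2$ and $\beta^\kappa$, for each fixed $\kappa\in(0,1)$. The non-consistency observed in [13] cannot be removed at a cost that stays bounded as $\beta\to1$. On the hard distribution, the optimal revenue exceeds that of the Myerson price by a factor of order $T^{1-\kappa^2}(\ln T)^{1-\kappa}$, while consistent algorithms stay within a constant factor of the Myerson revenue. Dropping the promise not to exceed a rejected price reduces the loss to at most 32.

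The worst case requires a very wide range of valuations, and Theorem 3 gives the order of the loss for every narrower range. Our constants are not uniform as $\kappa$ approaches 0 or 1. We have not treated $\beta<1/2$, finite games or randomized algorithms.

## A Missing proofs

### A.1 Proof of Lemma 1

The identity follows by exchanging the order of summation, since $\sum_{t\le u}\omega_t=(\delta/\beta)^u$.

Let $\varphi(g)=\sum_t\omega_t\min\{g,\beta^t\}$. Apply the identity with $\xi_u=\varepsilon$ for $u\ge k$ and $\xi_u=0$ otherwise. This gives $\varphi(\beta^k)=(\Gamma/T)(\beta^k)^\kappa$. The function $\varphi$ vanishes at 0, is linear between consecutive points $\beta^k$, and is constant on $[1,\infty)$. Since $g^\kappa$ is concave and increasing, $\varphi(g)\le(\Gamma/T)g^\kappa$ for all $g\ge0$. The sum in the lemma equals $B\varphi(A/B)$. ∎

### A.2 Proof of Lemma 2

For $v\ge f$, let
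$$U(v)=\max\Big\{0,\ \sup_{v'\in W}\big[(v-f)\alpha(v')-X(v')\big]\Big\}.$$
This function is convex, $U(f)=0$, and its right derivative $U'$ takes values in $[0,y]$. For all but countably many $v\in W$ we have $U'(v)=\alpha(v)$, and hence
$$X(v)=(v-f)U'(v)-U(v)=\int_{(f,v]}(z-f)\,dU'(z).$$
The integrand is non-negative and $D$ has no atoms. Therefore
$$\mathbb E[X(V);V\in W]\le\int_{(f,\infty)}z\,\mathbb P[V\ge z]\,dU'(z)\le yM(D).\qquad∎$$

### A.3 Proof of Lemma 3

(1) By Definition 2, the cells of $n1$ and $n0$ partition the cell of $n$.

(2) We prove the first bound by induction along the path, starting at the first acceptance. An acceptance at round $s$ gives width at most $\beta^s$. A miss at round $s$ gives width at most $\beta^{s-1}-\beta^s=\varepsilon\beta^{s-1}\le\beta^s$, because $\varepsilon\le\beta$. The second bound follows, since widths do not increase and a miss has $s\ge1$.

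For the third bound, let $s<s'$ be misses of $n$. We may assume that $y(n)\ge0$. Then $\beta^{s'}$ is at most the width just before round $s'$, which is at most $\varepsilon$. So $y(n)\le\varepsilon\beta^{s'-1}\le\varepsilon^2/\beta\le2\varepsilon^2$.

(3) Wide nodes of depth $s$ have disjoint cells in $[0,T)$, each longer than $\beta^s$. Hence $B_s\le T\beta^{-s}$. Summing this bound over all $s$ with $\beta^s>z$ gives at most $T^2/z$. ∎
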